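# ITERATION COMPLEXITY OF MOREAU–YOSIDA PATH-FOLLOWING FOR PLANAR STATE CONSTRAINED CONTROL PROBLEMS WITH A REGULAR ACTIVE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of linear systems solved by Moreau–Yosida path-following in function space is studied for state constrained control of the Poisson equation in the plane. The optimal active set is assumed to be a smoothly bounded region, with smooth data near it and strict complementarity. The method uses zero shift, full semismooth Newton steps, and an inner tolerance $O(\gamma^{-r})$ with $r>1/2$. For every such problem, increasing a large path parameter $\gamma$ by a fixed factor takes at least $c\gamma^{1/12}/\log\gamma$ steps, and under any update rule the total count grows at least like a power of $\gamma$. The cause is a gap in the regularized active set, whose analysis also yields two terms of the expansion of the path value functional. For the same problems, a modified method with a sufficiently large initial parameter reaches accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ linear systems of the same form.

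## 1. Introduction

Lagrange multipliers for pointwise state constraints are measures, so the primal-dual active set strategy [7] cannot be applied in function space. The standard remedy is to penalize the constraint with a parameter $\gamma$, solve the penalized problem by a semismooth Newton method [13], and increase $\gamma$. Hintermüller and Kunisch [8, 9] developed this into a path-following method, with inexact inner solves and an update of $\gamma$ guided by a model of the value functional. They observed nearly constant iteration numbers under mesh refinement.

Existing theory treats the two loops separately. For fixed $\gamma$, the inner iteration converges locally superlinearly [13]; see [12] for a mesh independence principle. As $\gamma\to\infty$, the path converges at algebraic rates [6, 11]. These results do not say how many Newton steps lead from one point of the path to the next, and this number determines the cost of the method. One might expect it to remain bounded for geometrically increasing $\gamma$, at least on nondegenerate problems.

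We study this question for the model problem of [8, section 5.3] in two dimensions. We assume a smoothly bounded active region, smooth data near it, and strict complementarity (Assumption 2.1). The shift $\bar\lambda$ of [8] is zero. The results are as follows.

- Near the free boundary, the regularized active set consists of a ring of width $\asymp\gamma^{-1/4}$, followed on the inside by an inactive gap of width $\asymp\gamma^{-1/6}$ (Proposition 3.2). The value functional satisfies $V^\infty-V(\gamma)=C_1\gamma^{-3/4}-C_2\gamma^{-5/6}+O(\gamma^{-11/12})$ with explicit $C_1,C_2>0$ (Proposition 3.3).
- With full Newton steps and residual tolerance $\tau\gamma^{-r}$, $r>1/2$, each increase of a large $\gamma$ by a fixed factor costs at least $c\gamma^{1/12}/\log\gamma$ steps. No sequence of parameters avoids algebraic growth of the total (Theorem 4.4 and Corollary 4.5). This holds for *every* problem in the class, and it includes exact path-following.
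- A modified method makes the penalty two-sided on a computed inner part of the active set, drops it away from that set, and uses a line search. If its first parameter is large enough, it needs $O(\log^2\gamma)$ steps in total for the same order of accuracy (Theorem 5.2).

The mechanism behind the lower bound is simple. As $\gamma$ grows, the gap must narrow. The first Newton step closes too much of it, and each later step can reopen only a layer of width $O(\gamma^{-1/4}\log\gamma)$.

The closest earlier result is due to Papadopoulos and Hintermüller [15]. They prove that the *unregularized* discrete active set method releases nodes one layer at a time in second order obstacle problems, and they name regularization as a way of limiting the resulting growth. Our Lemma 4.1 is an analogue of this peeling for the regularized fourth order equation. The main work here is to show that warm starts from the path always produce a region that has to be peeled. Lift-off beside a concentrated load is known for beams on tensionless foundations [16], and our layer profiles are the classical beam functions [5]. The geometry of the active set is used algorithmically in [10], and complexity estimates for an interior point method are given in [14]. We are not aware of an earlier lower bound for Moreau–Yosida path-following, or of a polylogarithmic bound on Newton steps for this class in function space.

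Our lower bound does not cover damped steps, nonzero shifts, or the loose tolerances $r=0.1$ and $r=0.2$ used in the tests of [8]. There, $r$ is meant to match the exponent of the value functional, which we show to be $3/4$; that choice is covered. We do not analyze discretizations or claim that $1/12$ is optimal. Since $\gamma^{1/12}=10$ for $\gamma=10^{12}$, the bound is compatible with the small counts reported in practice.

Section 2 introduces the problem and the algorithm. Section 3 describes the path and its value functional. The lower bounds are proved in section 4, and the modified method is analyzed in section 5.

## 2. Problem formulation and the path-following method

Let $\Omega\subset\mathbb R^2$ be a bounded domain, convex or of class $C^{1,1}$. Let $y_d\in L^2(\Omega)$, and let $\psi\in C(\bar\Omega)$ be positive on $\partial\Omega$. We consider

$$\text{(P)}\qquad \text{minimize }\ \tfrac12|y-y_d|_{L^2}^2+\tfrac\beta2|u|_{L^2}^2\quad\text{subject to } -\Delta y=u,\ \ y|_{\partial\Omega}=0,\ \ y\le\psi .$$

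After a dilation of $\Omega$ we may take $\beta=1$. Eliminating $u$ gives a functional $J(y)$ on $X=H^2(\Omega)\cap H^1_0(\Omega)\hookrightarrow C(\bar\Omega)$. Set

$$a(v,\tilde v)=(\Delta v,\Delta\tilde v)+(v,\tilde v),\qquad \|v\|^2=a(v,v),\qquad A=\Delta^2+\mathrm{id}.$$

The norm $\|\cdot\|$ is equivalent to the $H^2$-norm, and its dual norm is $\|\cdot\|_*$. For any state $y$ we write $w=y-\psi$, with the same indices. Let $y^*$ solve (P), with multiplier $\lambda^*=-J'(y^*)$.

**ASSUMPTION 2.1.** *The set $\mathcal A=\{w^*=0\}$ is the closure of a nonempty open set with $C^\infty$ boundary $\Gamma$, and $y_d,\psi$ are $C^\infty$ near $\mathcal A$. Moreover,*

$$\langle\lambda^*,v\rangle=\int_{\mathcal A}gv\,dx+\int_\Gamma mv\,dz,\qquad g=y_d-A\psi,$$

*with $g>0$ on $\mathcal A$ and $m>0$ on $\Gamma$.*

This assumption is in force throughout. Let $t$ be the signed distance to $\Gamma$, positive outside $\mathcal A$. In a fixed tube $\{|t|<2t_*\}$ we use coordinates $(z,t)$, where $z$ is arclength on $\Gamma$ and $dx=j\,dz\,dt$.

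The form of $\lambda^*$ is automatic (cf. [3]), and only the positivity of $g$ and $m$ is a hypothesis. Indeed, $Aw^*=g$ for small $t>0$, with $w^*=\partial_tw^*=0$ on $\Gamma$. Hence $w^*$ is smooth up to $\Gamma$ from outside [1]. Since $\lambda^*=g-Aw^*$ is a measure [4], also $\partial_t^2w^*=0$ on $\Gamma$. Thus $m$ is smooth and

$$(2.1)\qquad w^*=-\tfrac16mt^3+O(t^4)\ \text{ as } t\downarrow0,\qquad w^*\le-ct^3\ \text{ in }\Omega\setminus\mathcal A .$$

*Remark 2.1.* Every smooth $\mathcal A\Subset\Omega$ and every smooth $m>0$ occur with $\psi\equiv1$. Let $w^*$ vanish on $\mathcal A$, be smooth and negative outside, equal $-1$ near $\partial\Omega$, and equal $-mt^3/6+Ct^4$ for small $t>0$. For large $C$, the exterior values of $Aw^*$ extend to a smooth $g$ that is positive on $\mathcal A$. Take $y_d=1+g$.

The path consists of the minimizers $y_\gamma$ of

$$F_\gamma(y)=J(y)+\tfrac\gamma2|w^+|_{L^2}^2 .$$

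We set $V(\gamma)=F_\gamma(y_\gamma)$ and $V^\infty=J(y^*)$. A Newton step with active set $S$ solves

$$(2.2)\qquad a(y,v)+\gamma\int_S(y-\psi)v\,dx=(y_d,v)\quad\text{for all }v\in X .$$

Fix $\tau>0$ and $r>1/2$, and let

$$\mathcal N(\gamma)=\{y\in X:\ \|F_\gamma'(y)\|_*\le\tau\gamma^{-r}\}.$$

For Newton iterates this is the neighborhood of [8, section 5.2], since their state and adjoint residuals vanish. Measuring the remaining residual in $H^{-1}$ gives a stricter test, up to a change of $\tau$. We allow an arbitrary update of $\gamma$.

**ALGORITHM IPF** (inexact path-following).

(i) Choose $\gamma_0>0$ and $y_0\in\mathcal N(\gamma_0)$; set $k=1$.

(ii) Choose $\gamma_k>\gamma_{k-1}$ and set $y^0=y_{k-1}$.

(iii) For $i=0,1,\dots$, compute $y^{i+1}$ from (2.2) with $\gamma=\gamma_k$ and $S=\{w^i>0\}$. Stop at an index $N_k\ge1$ with $y^{N_k}\in\mathcal N(\gamma_k)$.

(iv) Set $y_k=y^{N_k}$, increase $k$ by one, and go to (ii).

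Below, $\gamma$ is sufficiently large. The constants $c$, $C$ and those in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on the problem, on $\tau$ and $r$, and on the exponent $b$ fixed in section 3.2. The two length scales are

$$\ell=(4/\gamma)^{1/4},\qquad h=\ell^{2/3}.$$

We use two elementary estimates in the tube. First, Taylor's formula on a normal line gives

$$(2.3)\qquad |v(z,t)|+(\ell+|t|)|\partial_tv(z,t)|\lesssim(\ell+|t|)^{3/2}\Big(\int_{|t'|\le\ell+|t|}|\partial_t^2v|^2dt'+\gamma\int_{|t'|\le\ell/2}v^2dt'\Big)^{1/2}.$$

Second, we regard a distribution in $t$, depending on $z$, as a functional on $X$ by applying it to $jv$ and integrating over $\Gamma$. For $f\in L^2$ and $q\in H^2$ supported in the tube,

$$(2.4)\qquad \|\partial_t^2f\|_*\lesssim|f|_{L^2},\qquad \|Aq-\partial_t^4q\|_*\lesssim|q|_{H^1}+|\partial_zq|_{H^1}.$$

To see the latter, note that each term of $A-\partial_t^4$ has order at most four and contains at most three $t$-derivatives. Moving up to two derivatives to $v$ leaves at most two on $q$, of which at most one is $\partial_t$.

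## 3. Structure of the path and the value functional

### 3.1. The layer profile

The functions

$$\begin{aligned}\varphi_1&=\cosh x\cos x,&\varphi_2&=\tfrac12(\cosh x\sin x+\sinh x\cos x),\\ \varphi_3&=\tfrac12\sinh x\sin x,&\varphi_4&=\tfrac14(\cosh x\sin x-\sinh x\cos x)\end{aligned}$$

satisfy $\varphi_{i+1}'=\varphi_i$ and $\varphi_1'=-4\varphi_4$. Let $T=2.365\ldots$ be the first positive zero of $\varphi_2$, so that $\tan T=-\tanh T$. Set

$$\sigma=\frac1{4\varphi_3(T)}=0.135\ldots,\quad \xi_1=\coth T=1.017\ldots,\quad \xi_0=\xi_1-T,\quad I=(\xi_0,\xi_1).$$

Then $\varphi_4(T)=\xi_1\varphi_3(T)$ and $\varphi_1(T)=-2\xi_1^2\varphi_3(T)$. Consequently,

$$W(\xi)=\begin{cases}\sigma(\xi-\xi_0),&\xi\le\xi_0,\\ \sigma\varphi_2(\xi-\xi_0),&\xi\in I,\\ (\xi_1^3-\xi^3)/6,&\xi\ge\xi_1,\end{cases}$$

is a $C^3$ solution of $W''''+4W^+=0$. It is positive exactly on $I$, and its two zeros are simple. Its nonzero slope on the inner side is what opens the gap. Define

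$$s=\ell\xi_0-t,\qquad L(z)=\Big(\frac{24\sigma m(z)}{g(z,0)}\Big)^{1/3}h,$$

$$\hat w=\begin{cases}m\ell^3W(t/\ell),&s\le0,\\ -\sigma m\ell^2s\,\big((1-s/L)^+\big)^3,&s\ge0.\end{cases}$$

### 3.2. Approximation of the path

For $w\in\mathbb R$ and $\mu\ge0$, with $w^-=\max(-w,0)$, let

$$G(w,\mu)=\frac\gamma2(w^+)^2-\mu w+\frac{\mu^2}{2\gamma}=\frac{(\gamma w^+-\mu)^2}{2\gamma}+\mu w^- .$$

**LEMMA 3.1.** *There exist $y_a\in X$ and $0\le\mu\in L^2(\Omega)$ such that*

$$(3.1)\qquad \|J'(y_a)+\mu\|_*^2+\int_\Omega G(w_a,\mu)\lesssim\ell^{13/3},$$

$$(3.2)\qquad |w_a-\hat w|\lesssim\ell^{7/3}(\ell+|t|)+(t^+)^4\quad\text{for }|t|\le t_* .$$

*Further, $w_a\le-ct^3$ for $t\ge2\ell$, $w_a\le C\ell^4$ for $t\le-3\ell$, and $w_a=g/\gamma$ on the part of $\mathcal A$ beyond $s=L+C\ell$. Finally, $\|y_a-y^*\|\asymp\ell^{3/2}$.*

*Proof. Step 1: the state.* Fix $z$ and write $g_0=g(z,0)$. For $p$ near $\sigma m$, let $L_p=(24p\ell^2/g_0)^{1/3}$ and

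$$U(x)=\tfrac{g_0}{24}\,x\,\big((L_p+x)^+\big)^3\quad\text{for }x\le0 .$$

Continue $U$ to $x>0$ as the solution of $U''''+\gamma U^+=0$ with the same derivatives up to order three at $0$. Up to its next zero,

$$(3.3)\qquad U(\ell\xi)=\ell^3(p\varphi_2+p_1\varphi_3+p_2\varphi_4)(\xi),\qquad p_1=\frac{g_0L_p^2}{4\ell},\quad p_2=\frac{3g_0L_p}4 .$$

Here $p_1=O(\ell^{1/3})$ and $p_2=O(\ell^{2/3})$. That zero is therefore simple and lies at $\xi=T+O(\ell^{1/3})$. At it, $U'$, $U''$, and $U'''$ are negative, so $U$ continues as a negative cubic with

$$(3.4)\qquad -U'''=4p\varphi_3(T)+4p_1\varphi_4(T)+O(\ell^{2/3}).$$

By the implicit function theorem we can choose $p$ so that $U'''=-m$ there. Then choose $t_0$ so that

$$U(t-t_0)=-\tfrac16mt^3+c_1t+c_2\quad\text{for }t\ge2\ell .$$

The quantities $p$, $t_0/\ell$, $c_1/\ell^2$, $c_2/\ell^3$ are smooth in $(z,\ell^{1/3})$. At $\ell=0$ they are those of $mW$, namely $\sigma m$, $\xi_0$, $0$, $m\xi_1^3/6$. In particular, $c_1$ and its $z$-derivatives are $O(\ell^{7/3})$, and $L_p=L+O(\ell)$.

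Let $\zeta(t)$ be a smooth cutoff equal to $1$ for $t\le t_*$ and to $0$ for $t\ge3t_*/2$. Let $\tilde g\in C_c^\infty(\Omega)$ equal $g$ near $\mathcal A$. Set

$$q=\zeta(t)\big(U(t-t_0)+\tfrac16m(t^+)^3\big),\qquad y_a=y^*+q+\tilde g/\gamma .$$

The pointwise assertions follow from these formulas and (2.1). Also

$$\|q\|^2=\ell^3\int_\Gamma m^2dz\int_{\mathbb R}(W''+\xi^+)^2d\xi+o(\ell^3)\asymp\ell^3 .$$

The functions $q$, $\nabla q$, $\nabla\partial_zq$ are $O(\ell^2)$ on a band of width $O(h)$ and $O(\ell^{7/3})$ elsewhere. By (2.4), $\|Aq-\partial_t^4q\|_*\lesssim\ell^{7/3}$.

*Step 2: the multiplier.* Put $t_2=t_0-L_p$ and $m_2=g_0L_p/4$. With $\delta$ denoting Dirac masses in $t$,

$$\partial_t^4q=m\delta_0-\gamma U^+(t-t_0)+g_0\chi_{(t_2,t_0)}-m_2\delta_{t_2}+O(\ell^{7/3}).$$

The function $f_0=g_0\chi_{(t_2,t_0)}-g\chi_{(t_2,0)}$ is $O(h)$ on $(t_2,t_0)$ and $O(1)$ on $(t_0,0)$. Its integral in $t$ is $O(\ell)$ and its first moment is $O(\ell^2)$. Hence there is $\mu_1=O(1)$, supported in $|t|\le\ell/2$, such that both moments of $f_0+\mu_1$ vanish. Define

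$$\mu=\gamma U^+(t-t_0)+\mu_1+\frac{m_2}{2\ell}\chi_{\{|t-t_2|<\ell\}}+g\chi_{\{t<t_2\}},$$

where the last set includes the part of $\mathcal A$ outside the tube. Since the first term is at least $c/\ell$ on the support of $\mu_1$, we have $\mu\ge0$.

Integrating twice in $t$, we can write

$$f_0+\mu_1=\partial_t^2f_1,\qquad \frac{m_2}{2\ell}\chi_{\{|t-t_2|<\ell\}}-m_2\delta_{t_2}=\partial_t^2f_2 .$$

Here $f_1=O(\ell^2)$ is supported in a band of width $O(h)$, and $f_2=O(h\ell)$ in a band of width $2\ell$. As $J'(y_a)=A(y_a-y^*)-\lambda^*$, estimate (2.4) yields

$$\|J'(y_a)+\mu\|_*^2\lesssim\ell^{14/3}+\ell^4h+h^2\ell^3\lesssim\ell^{13/3}.$$

*Step 3: the term $G$.* It vanishes outside the band $t_2-\ell<t<2\ell$. On $|t-t_2|<\ell$ we have $\mu\lesssim h/\ell$ and $|w_a|\lesssim h\ell^3$, which contributes $O(h^2\ell^3)$. On the rest of the band, $w_a=U(t-t_0)+O(\ell^4)$. Thus $\gamma w_a^+-\mu=O(1)$ and $\mu w_a^-=O(\ell^4)$ there, which contributes $O(\ell^4h)$. □

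Fix $0<b<b_0:=\min(1/6,\,4r-2)$ and set

$$\varepsilon=\ell^b,\qquad\eta=\varepsilon^{1/4}.$$

Let $\mathcal K$ be the part of $\mathcal A$ beyond the curve $s=(1+\eta)L$.

**PROPOSITION 3.2.** *For large $\gamma$, every $y\in\mathcal N(\gamma)$ has the following properties.*

(a) $|w-\hat w|\lesssim\varepsilon\ell^2(\ell+|t|)+(t^+)^4$ *for* $|t|\le t_*$.

(b) $w>0$ *for* $|t|\le3\ell/4$, *while* $w<0$ *for* $t\ge2\ell$ *and for* $\ell\le s\le(1-\eta)L$.

(c) *The function* $\nu(z)=\ell^{-3}\max_{|t|\le3\ell}|w-m\ell^3W(t/\ell)|$ *satisfies* $|\nu|_{L^2(\Gamma)}\lesssim\ell^{1/3}$.

(d) $|w|_{H^2(\mathcal K)}+\gamma^{1/2}|w^+|_{L^2(\{|t|>3\ell\})}\lesssim\ell^2$.

(e) $\|y-y^*\|\asymp\gamma^{-3/8}$.

*Proof.* Let $e=y-y_a$. The definition of $G$ gives the identity

$$F_\gamma(y)-F_\gamma(y_a)=\tfrac12\|e\|^2+\langle J'(y_a)+\mu,e\rangle+\int_\Omega G(w,\mu)-\int_\Omega G(w_a,\mu).$$

By strong convexity, the left side is at most $\frac12\|F_\gamma'(y)\|_*^2$. Also $\gamma(w^+-w_a^+)^2\le4G(w,\mu)+4G(w_a,\mu)$. With (3.1) we obtain

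$$(3.5)\qquad \|e\|^2+\gamma|w^+-w_a^+|_{L^2}^2\lesssim\ell^{13/3}+\|F_\gamma'(y)\|_*^2\lesssim\ell^{4+2b_0}.$$

We turn this into a pointwise bound. Let $D_i$ be the disc of radius $2^i\ell/4$ about a point of $\Gamma$. In two dimensions, the Poincaré and Sobolev inequalities give affine functions $P_i$ with

$$\sup_{D_i}|e-P_i|\lesssim2^i\ell\,\|e\|,\qquad\text{and hence}\qquad|\nabla P_{i+1}-\nabla P_i|\lesssim\|e\| .$$

On $D_0$ we have $w_a\ge c\ell^3$. By (3.5) and Chebyshev's inequality, $|w^+-w_a|\lesssim\ell^{3+b_0}$ on half of $D_0$. On that half $w>0$, so $|e|$ and $|P_0|$ are $O(\ell^{3+b_0})$. Since $P_0$ is affine, this bound for $P_0$ holds on all of $D_0$. Summing over $i$, and using $X\hookrightarrow C(\bar\Omega)$ away from $\Gamma$, we find

$$|e|\lesssim\ell^{2+b_0}|\log\ell|\,(\ell+|t|)\lesssim\varepsilon\ell^2(\ell+|t|)\quad\text{in }\Omega .$$

With Lemma 3.1 this proves (a). It also proves (b), because $\varepsilon=o(\eta^3)$.

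For $|t|\le\ell/2$ we now know that $e=w^+-w_a^+$. By (2.3) and (3.5), the function $\max_{|t|\le3\ell}|e|$ has $L^2(\Gamma)$-norm $O(\ell^{7/2})$. Since $w_a-m\ell^3W(t/\ell)=O(\ell^{10/3})$ for $|t|\le3\ell$, (c) follows. Assertions (d) and (e) follow directly from (3.5) and Lemma 3.1. □

### 3.3. The value functional

The next result identifies the exponent in the model $C_1-C_2(D+\gamma)^{-r}$ of [8, section 4.1] as $3/4$. The second term is the energy of the gap.

**PROPOSITION 3.3.** *As $\gamma\to\infty$,*

$$V^\infty-V(\gamma)=\frac{\coth^3T}{12}\,\ell^3\int_\Gamma m^2dz-\frac1{160}\int_\Gamma g^2L^5dz+O(\gamma^{-11/12}).$$

*Proof.* For $y=y_\gamma$, (3.5) gives $\gamma|w_\gamma^+|_{L^2}^2=\gamma|w_a^+|_{L^2}^2+O(\ell^{11/3})$. By (3.4), $p=\sigma m-\xi_1p_1+O(\ell^{2/3})$. Direct computation using $\tan T=-\tanh T$ shows that

$$\int_0^T\varphi_2^2=\tfrac12\xi_1^3\varphi_3(T)^2,\qquad\int_0^T\varphi_2\varphi_3=\tfrac12\varphi_3(T)^2,\qquad\xi_1^4-1=\frac1{4\varphi_3(T)^2}.$$

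Inserting these in (3.3) yields

$$\gamma\int_{\mathbb R}(U^+)^2dx=\ell^3\big(\tfrac18\xi_1^3m^2-\sigma mp_1\big)+O(\ell^{11/3})=\tfrac18\xi_1^3m^2\ell^3-\tfrac1{96}g_0^2L^5+O(\ell^{11/3}).$$

The integral of this over $\Gamma$ differs from $\gamma|w_a^+|_{L^2}^2$ by $O(\ell^4)$. Finally, $\dot V(\gamma)=\frac12|w_\gamma^+|_{L^2}^2$ by [8, (4.1)], and $V(\gamma)\to V^\infty$. We integrate from $\gamma$ to $\infty$, using $\ell^3\propto\gamma^{-3/4}$ and $L^5\propto\gamma^{-5/6}$. □

## 4. Lower bounds for the inner iteration

### 4.1. Release of active points

A Newton step cannot deactivate a point that lies well inside the current active set.

**LEMMA 4.1.** *There are $C_0>0$ and a neighborhood $\mathcal U$ of $\mathcal A$ with the following property for large $\gamma$. If $x\in\mathcal U$ and $S$ contains the disc of radius $R=C_0\ell\log\gamma$ about $x$, then the solution of (2.2) satisfies $w(x)>0$.*

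*Proof.* Choose $\mathcal U$ so that $g$ is smooth and positive near $\bar{\mathcal U}$. Testing (2.2) with $y$ gives $\|y\|\lesssim\gamma^{1/2}$ for every $S$. In the disc, $(\Delta^2+k^4)w=g$ with $k^4=1+\gamma$.

This operator has the fundamental solution $k^{-2}\mathcal E(k\,\cdot)$, where $\mathcal E$ has Fourier transform $(1+|\omega|^4)^{-1}$. The function $\mathcal E$ is bounded and has integral $1$. It decays exponentially at infinity, together with all derivatives. Apply the representation formula to $\chi w$, where $\chi$ is a cutoff for the disc that equals $1$ on the concentric disc of half the radius. Integrating the commutator terms by parts, we obtain

$$w(x)=k^{-4}\big(g(x)+o(1)\big)+O(\gamma^Ce^{-ckR}).$$

This is positive if $C_0$ is large. □

### 4.2. The first Newton step

Let $\gamma'=\rho\gamma$ with $\rho>1$. The first step for $\gamma'$ still uses the old ring. Its profile $W_\rho\in C^3(\mathbb R)$ is defined by

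$$W_\rho''''+4\rho\chi_IW_\rho=0,\qquad W_\rho''=0\ \text{ for }\xi\le\xi_0,\qquad W_\rho''=-\xi\ \text{ for }\xi\ge\xi_1 .$$

Thus $W_1=W$. On $I$, the function $W_\rho$ is the unique minimizer of

$$\tfrac12\int_I(|v''|^2+4\rho v^2)\,d\xi-v(\xi_1)+\xi_1v'(\xi_1).$$

It is therefore bounded in $H^2(I)\subset C^1(\bar I)$, uniformly in $\rho\ge1$.

**LEMMA 4.2.** *The slope $\sigma_\rho=W_\rho'(\xi_0)$ satisfies $\sigma_\rho\le\sigma\rho^{-1/4}$ for all $\rho\ge1$.*

*Proof.* Let $k=\rho^{1/4}$ and $c_0=\xi_1/T<0.44$. On $I$, $W_\rho$ is a combination of $\varphi_1$ and $\varphi_2$, evaluated at $k(\xi-\xi_0)$. The two conditions at $\xi_1$ give $\sigma_\rho=k^{-2}f(kT)$, where

$$f(x)=\frac{\varphi_3-c_0x\varphi_2}{4D},\qquad D=\varphi_3^2-\varphi_2\varphi_4=\tfrac18(\sinh^2x-\sin^2x).$$

We have $f(T)=\sigma$ and must show that $f(kT)\le\sigma k$.

Let $x\in[T,\pi)$ and $Q=2(\varphi_4-c_0x\varphi_3)+c_0\varphi_2$. The function

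$$Q/\varphi_3=(1+c_0)\coth x-(1-c_0)\cot x-2c_0x$$

vanishes at $T$. Since $\sin^2x\le1/2$ and $\sinh^2x\ge25$, its derivative is at least $2-4c_0-(1+c_0)/25>0$. Hence $Q\ge0$. As $\varphi_2\le0$, also $\varphi_4-c_0x\varphi_3\ge0$. Using $\varphi_2^2-\varphi_1\varphi_3=\frac14(\sinh^2x+\sin^2x)\ge2D$, we find

$$4D^2f'=-(\varphi_2^2-\varphi_1\varphi_3)(\varphi_4-c_0x\varphi_3)-c_0\varphi_2D\le-DQ\le0 .$$

So $f\le\sigma$ on $[T,\pi]$.

For $x=kT\ge\pi$ we have $0\le c_0x\coth x-1\le c_0x=k\xi_1$. Therefore

$$f(x)=\frac{\sinh x\,[(1-c_0x\coth x)\sin x-c_0x\cos x]}{\sinh^2x-\sin^2x}\le\frac{\sqrt2\,k\xi_1\sinh\pi}{\sinh^2\pi-1}<0.126\,k<\sigma k.\quad\square$$

**PROPOSITION 4.3.** *Let $y\in\mathcal N(\gamma)$, and let $y^1$ solve (2.2) with parameter $\gamma'=\rho\gamma$ and $S=\{w>0\}$. There is an arc $\Gamma_0\subset\Gamma$ of length $\asymp h$ such that, for $z\in\Gamma_0$ and $\theta=s/L\in[0,1]$,*

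$$(4.1)\qquad w^1=m\ell^2L\,\theta(1-\theta)^2(\sigma\theta-\sigma_\rho)+O(\rho\eta^{1/2}h^4).$$

*Proof.* The increment $d=y^1-y$ satisfies

$$a(d,v)+\gamma'\int_Sd\,v\,dx=-\langle F_\gamma'(y),v\rangle-(\gamma'-\gamma)(w^+,v).$$

We approximate it in the norm $|v|_S^2=\|v\|^2+\gamma|v|_{L^2(S)}^2$. By Proposition 3.2(b), the square root in (2.3) is bounded by a function of $z$ whose $L^2(\Gamma)$-norm is $O(|v|_S)$.

*Step 1: an approximate increment.* The function $Z=W_\rho-W$ is affine on each side of $I$, and $Z''''=-4\chi_I(\rho Z+(\rho-1)W)$. Let $\tilde L=(1-\eta)L$. For $s\le0$ set $d_a=\zeta(t)m\ell^3Z(t/\ell)$. For $0\le s\le\tilde L$, let $d_a$ be the cubic in $s$ that matches the value and slope at $s=0$ and has a double zero at $\tilde L$. Set $d_a=0$ elsewhere. Then $d_a\in X$, $|d_a|_{H^1}+|\partial_zd_a|_{H^1}\lesssim\ell^2$, and

$$(4.2)\qquad d_a=m\ell^2L(\sigma-\sigma_\rho)\,\theta(1-\theta)^2+O(\eta h^4)\quad\text{for }0\le\theta\le1 .$$

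The jumps of $\partial_t^2d_a$ and $\partial_t^3d_a$ at $s=0$ and at $s=\tilde L$ contribute two functionals to $\partial_t^4d_a$, which we call $\Lambda_0$ and $\Lambda_1$. Each has the form

$$v\mapsto\int_\Gamma\big(n_1\partial_t(jv)+n_0\,jv\big)\,dz,\qquad|n_1|_{C^2(\Gamma)}\lesssim h^2,\quad|n_0|_{C^2(\Gamma)}\lesssim h,$$

with $jv$ evaluated on the respective curve. Let $\Sigma=\{t/\ell\in I\}$. By (2.4) and $\|F_\gamma'(y)\|_*\lesssim\ell^2$,

$$(4.3)\qquad a(d-d_a,v)+\gamma'\int_S(d-d_a)v\,dx=-(f,v)-\Lambda_0(v)-\Lambda_1(v)+O(\ell^2)\|v\|,$$

where

$$f=\gamma'(\chi_S-\chi_\Sigma)d_a+(\gamma'-\gamma)\big(w^+-m\ell^3W^+(t/\ell)\big).$$

*Step 2: the ring.* In $|t|\le3\ell$ we have $|d_a|\lesssim\ell^3$. Because the zeros of $W$ are simple, $S$ and $\Sigma$ differ there by a set of length $O(\ell\nu(z))$ on each normal line. Thus $\int_{-3\ell}^{3\ell}|f|\,dt\lesssim\rho\nu(z)$.

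For $|t|>3\ell$, Proposition 3.2(b) shows that $d_a=0$ on $S$, so $f=(\gamma'-\gamma)w^+$. By (2.3) and Proposition 3.2(c),(d),

$$|(f,v)|+|\Lambda_0(v)|\lesssim\big(\rho\ell^{1/3}\ell^{3/2}+\rho\ell^2+h^2\ell^{1/2}+h\ell^{3/2}\big)|v|_S\lesssim\rho\ell^{1/6}h^{5/2}|v|_S .$$

*Step 3: the inner end of the gap.* We have no pointwise description of $S$ in $\mathcal K$, and we use the equation for $y$ in its place. For $\phi\in X$ supported in $\mathcal K$,

$$(g,\phi)=a(w,\phi)+\gamma(w^+,\phi)-\langle F_\gamma'(y),\phi\rangle .$$

Proposition 3.2(d) therefore gives

$$(4.4)\qquad|(g,\phi)|\lesssim\ell^2|\phi|_S .$$

Fix $\chi_0,\chi_1\in C_c^\infty(1,2)$ whose vectors of zeroth and first moments are linearly independent. There are $k_0,k_1$, bounded in $C^2(\Gamma)$, such that

$$\Psi=\eta^{-2}\sum_{i=0,1}k_i(z)\,\chi_i\Big(\frac{s-L}{\eta L}\Big)$$

satisfies $\int\Psi P\,dt=(n_1P'+n_0P)|_{s=\tilde L}$ for every affine $P(t)$. Here $n_0,n_1$ are the coefficients of $\Lambda_1$. The support of $\Psi$ lies in $\mathcal K$, within distance $O(\eta h)$ of $s=\tilde L$. Taylor's formula for $jv$ on each normal line yields

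$$|\Lambda_1(v)-(\Psi,v)|\lesssim\eta^{-2}(\eta h)^{5/2}\|v\|=\eta^{1/2}h^{5/2}\|v\| .$$

On the support of $\Psi$, (2.3) bounds the $L^2$-norms of $v$ and $\partial_tv$ by $C\eta^{1/2}h^2|v|_S$ and $C\eta^{1/2}h|v|_S$, respectively. Each $t$-derivative of $\Psi$ costs a factor $(\eta h)^{-1}$, and each $z$-derivative a factor $\eta^{-1}$. The product rule for $\Delta$ thus gives $|\Psi v/g|_S\lesssim\eta^{-7/2}|v|_S$. We apply (4.4) to $\phi=\Psi v/g$ and use $\ell^{1/3}\le\eta^4$ to obtain

$$|\Lambda_1(v)|\lesssim\big(\eta^{1/2}h^{5/2}+\ell^2\eta^{-7/2}\big)|v|_S\lesssim\eta^{1/2}h^{5/2}|v|_S .$$

*Step 4: localization.* Taking $v=d-d_a$ in (4.3) gives $|v|_S^2\lesssim\rho^2\eta h^5$. Divide $\Gamma$ into $\asymp1/h$ arcs of length $\asymp h$. For one of them, $\Gamma_0$, the set $\mathcal R=\Gamma_0\times\{|t|\le2\max L\}$ satisfies

$$\int_{\mathcal R}|D^2v|^2+\gamma\int_{\mathcal R\cap S}v^2\lesssim\rho^2\eta h^6 .$$

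Estimate (2.3), applied within $\mathcal R$, gives $|v|_{L^2(\mathcal R)}\lesssim\rho\eta^{1/2}h^5$. The scaled Sobolev inequality then gives $\sup_{\mathcal R}|v|\lesssim\rho\eta^{1/2}h^4$. Since $w^1=w+d_a+v$, formula (4.1) follows from (4.2) and Proposition 3.2(a). □

### 4.3. The number of steps

By Lemma 4.2, the leading term in (4.1) is positive for $\rho^{-1/4}<\theta<1$. The gap belonging to $\gamma'$, however, extends up to $\theta=\rho^{-1/6}$. The points in between are activated by mistake.

**THEOREM 4.4.** *Let Assumption 2.1 hold, let $r>1/2$, and set $\alpha=b/200$. There are $c>0$ and $\bar\gamma$ with the following property. Let $\gamma\ge\bar\gamma$ and $\gamma'=\rho\gamma$, and suppose that $N\ge1$ full Newton steps for $F_{\gamma'}$ lead from a point of $\mathcal N(\gamma)$ to a point of $\mathcal N(\gamma')$. Then*

$$(4.5)\qquad N\ge c\,\min(1,\rho-1)\,\frac{(\gamma')^{1/12}}{\log\gamma'}\qquad\text{if }\ \gamma^{-\alpha}\le\rho-1\le\gamma^\alpha,$$

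$$(4.6)\qquad N\ge c\,\frac{\rho^{1/4}}{\log\gamma'}\qquad\text{if }\ \rho\ge256 .$$

*Proof.* Primes denote quantities belonging to $\gamma'$. Suppose that $w^i>0$ on a disc of radius $R$ in $\mathcal U$, for some $i\le N$, and that $w^N<0$ at its center. By Lemma 4.1, each step reduces the radius of the disc of positivity by at most $C_0\ell'\log\gamma'$. Hence

$$(4.7)\qquad N\ge\frac R{C_0\ell'\log\gamma'} .$$

For (4.6), take $i=0$ and a disc of radius $\ell/4$ centered on $\{t=\ell/2\}$. Since $\ell/2\ge2\ell'$, both sign conditions follow from Proposition 3.2(b). As $\ell/\ell'=\rho^{1/4}$, (4.7) gives the claim.

For (4.5), let $\Theta$ be the middle third of the interval $(\rho^{-1/4},\rho^{-1/6})$. Its length $\kappa$ satisfies

$$\kappa\asymp\rho^{-1/6}\min(1,\rho-1)\gtrsim\gamma^{-\alpha}.$$

For $\theta\in\Theta$ we have $\theta\ge\kappa$, $1-\theta\ge\kappa$, and $\sigma\theta-\sigma_\rho\ge\sigma\kappa$. The leading term in (4.1) is therefore at least $c\kappa^4h^4$. It dominates the remainder, because

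$$\rho\eta^{1/2}\kappa^{-4}\lesssim\gamma^{5\alpha-b/32}\to0 .$$

Thus $w^1>0$ on $\{z\in\Gamma_0,\ \theta\in\Theta\}$. This set contains a disc of radius $c\kappa h$, since $L$ varies only by $O(h^2)$ along $\Gamma_0$.

We have $s'=s+O(\ell)$ and $L'=\rho^{-1/6}L$. At the center of the disc, therefore, $s'\ge\ell$ and $s'/L'\le1-\kappa/2\le1-\eta'$. Proposition 3.2(b) for $\gamma'$ shows that $w^N<0$ there. Now (4.7) applies with

$$R/\ell'\asymp\min(1,\rho-1)\,h'/\ell'\asymp\min(1,\rho-1)\,(\gamma')^{1/12}.\quad\square$$

**COROLLARY 4.5.** *Let Assumption 2.1 hold and $r>1/2$. Consider a run of Algorithm* IPF *in which all inner loops terminate and $\gamma_k\to\infty$.*

(a) *If $1<\rho_1\le\gamma_k/\gamma_{k-1}\le\rho_2$ for all $k$, then $N_k\ge c\gamma_k^{1/12}/\log\gamma_k$ for all large $k$, where $c$ also depends on $\rho_1$.*

(b) *For any update rule, $N_1+\dots+N_k\ge\gamma_k^{\alpha/5}$ for all large $k$.*

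*Proof.* Assertion (a) is (4.5). For (b), consider the indices $i\le k$ with $\gamma_i\ge\gamma_k/2$, and put $\rho^{(i)}=\gamma_i/\gamma_{i-1}$. For large $k$, all the corresponding $\gamma_{i-1}$ are large.

If $\rho^{(i)}-1>\gamma_{i-1}^\alpha$ for one such $i$, then $\rho^{(i)}\ge\gamma_i^{\alpha/(1+\alpha)}$, and (4.6) gives the claim. If one ratio lies in the range of (4.5), then $N_i\gtrsim\gamma_k^{1/12-\alpha}/\log\gamma_k$. Otherwise all these ratios are at most $1+C\gamma_k^{-\alpha}$. Their product exceeds $2$, so there are at least $c\gamma_k^\alpha$ of them, and each costs at least one step. □

By Proposition 3.2(e), the total number of steps is thus at least a fixed positive power of $1/\|y_k-y^*\|$.

## 5. Path-following with polylogarithmic complexity

The gap lies inside $\mathcal A$, so it is an artifact of the regularization. We now prevent the state from detaching freely at points already known to be active. For $K\subset B\subset\Omega$ let

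$$\Phi(y)=J(y)+\frac\gamma2\int_Kw^2dx+\frac\gamma2\int_{B\setminus K}(w^+)^2dx .$$

A Newton step for $\Phi$ is again (2.2), with $S=K\cup(B\cap\{w>0\})$.

**ALGORITHM LPF** (path-following with a locked core).

(i) Choose $\gamma_0$. Set $\ell_0=(4/\gamma_0)^{1/4}$, $d_0=\ell_0^{1/5}$, $K_0=\emptyset$, $B_0=\Omega$, $y_{-1}=0$, and $k=0$.

(ii) Let $\Phi_k$ correspond to $(\gamma_k,K_k,B_k)$. Starting from $y_{k-1}$, take Newton steps with exact line search until $\|\Phi_k'(y)\|_*\le\ell_k^3$. Call the result $y_k$.

(iii) Set $\gamma_{k+1}=16\gamma_k$, $\ell_{k+1}=\ell_k/2$, $d_{k+1}=d_k/2$, and

$$B_{k+1}=\{w_k>-d_k^2\ell_k\},\qquad K_{k+1}=\{x\in B_{k+1}:\operatorname{dist}(x,\partial B_{k+1})>d_{k+1}\}.$$

(iv) Increase $k$ by one and go to (ii).

We shall show that for $k\ge1$ the sets satisfy

$$(5.1)\qquad\{t<-d\}\subset K\subset\mathcal A,\qquad\{t<\ell\}\subset B\subset\{t<d\}$$

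with $d=d_k$ and $\ell=\ell_k$. This requires a pointwise error estimate, which we prove by a compactness argument in the manner of [2].

**LEMMA 5.1.** *Let $\ell\le d$ with $d$ sufficiently small, and let (5.1) hold. If $y$ minimizes $\Phi$ and $e=y-y^*$, then*

$$\|e\|\lesssim\ell^{3/2},\qquad|e|\lesssim\big(\ell\,(d+t^+)\big)^{3/2}\ \text{ in }\Omega,$$

*with constants independent of $\ell,d,K,B$. The first estimate also holds for $K=\emptyset$, $B=\Omega$.*

*Proof.* Let $\lambda=\gamma(\chi_Kw+\chi_{B\setminus K}w^+)$. Then

$$(5.2)\qquad a(e,v)+(\lambda,v)=\langle\lambda^*,v\rangle\quad\text{for all }v\in X .$$

We have $\lambda e\ge\lambda^2/\gamma$ pointwise, because $e=w$ on $K$, while $e\ge w$ and $\lambda\ge0$ elsewhere. For $x\in\mathcal A$ let $D_R$ be the disc of radius $R$ about $x$, and put

$$E(R)=\int_{D_R}\big(|D^2e|^2+\lambda^2/\gamma\big).$$

*Step 1: energy estimates.* On $\{t<\ell\}$ we have $e\le|\lambda|/\gamma+C(t^+)^3$. Moreover, $e(z,0)$ differs from the mean of $e(z,\cdot)$ over $(-\ell,\ell)$ by at most $C\ell^{3/2}|\partial_t^2e|_{L^2(-\ell,\ell)}$. For $\ell\le R\le R_0$, with $R_0$ small and fixed, it follows that

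$$(5.3)\qquad\int_{D_R}e^+d\lambda^*\lesssim\big(\ell^3R\,E(2R)\big)^{1/2}+\ell^3R .$$

The same argument on all of $\mathcal A$, with $v=e$ in (5.2), gives

$$(5.4)\qquad\|e\|^2+|\lambda|_{L^2}^2/\gamma\lesssim\ell^3 .$$

So far we have used only $K\subset\mathcal A$ and $\{t<\ell\}\subset B$.

Next take $v=\chi^4e$ in (5.2), where $\chi$ is a cutoff for $D_R$ in $D_{2R}$. Integration by parts and Young's inequality give the usual bound

$$a(e,\chi^4e)\ge\tfrac12|\Delta(\chi^2e)|_{L^2}^2-CR^{-4}|e|_{L^2(D_{2R})}^2 .$$

With (5.3) we obtain

$$(5.5)\qquad E(R)\lesssim R^{-4}|e|_{L^2(D_{2R})}^2+\big(\ell^3R\,E(4R)\big)^{1/2}+\ell^3R .$$

For $4d\le R\le R_0$, the set $K\cap D_R$ contains a disc of radius $R/4$, and $\int_{K\cap D_R}e^2\lesssim\ell^4E(R)$. By Poincaré's inequality, the rescaled function satisfies

$$(5.6)\qquad|e(x+R\,\cdot)|_{H^2(\{|x'|<1\})}\lesssim R\,E(R)^{1/2}.$$

*Step 2: decay.* We claim that there are $\vartheta\in(0,1/8)$ and $N_0$, depending only on the problem, such that

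$$(5.7)\qquad E(\vartheta R)\le\vartheta^{3/2}E(R)+N_0\ell^3R\qquad\text{for }N_0d\le R\le1/N_0 .$$

Fix $\vartheta$ and suppose that (5.7) fails along a sequence with $N_0\to\infty$. Then $R$, $d/R$, and $\ell^3R/E(R)$ tend to zero. By (5.6), along a subsequence the functions $e(x+R\,\cdot)/(RE(R)^{1/2})$ converge on the unit disc, weakly in $H^2$ and strongly in $L^2$. The limit $v$ satisfies $|v|_{H^2}\le C$. We may also assume that the rescaled sets $\mathcal A$ converge to a set $P\ni0$ that is a closed half-plane or $\mathbb R^2$.

By (5.1) and the bound for $\int_{K\cap D_R}e^2$, we have $v=0$ on $P$. By (5.1) and (5.2), $\Delta^2v=0$ off $P$. Boundary regularity for the clamped biharmonic problem [1] gives $|v(x')|\le C|x'|^2$ for $|x'|\le1/4$. Now (5.5), at radius $\vartheta R$, yields

$$\limsup E(\vartheta R)/E(R)\le C\vartheta^2,$$

with $C$ independent of $\vartheta$. For small $\vartheta$ this is a contradiction, and (5.7) follows.

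*Step 3: conclusion.* Iterating (5.7), starting from (5.4), gives $E(R)\lesssim\ell^3R$ for $N_0d\le R\le1/N_0$. By (5.6) and the Sobolev inequality, $\sup_{D_R}|e|\lesssim(\ell R)^{3/2}$. For a given point, take $x$ to be a nearest point of $\mathcal A$ and $R=N_0d+2t^+$. If this $R$ exceeds $1/N_0$, use (5.4) instead. □

**THEOREM 5.2.** *Let Assumption 2.1 hold, and let $\gamma_0$ be sufficiently large, depending on the problem. Then Algorithm* LPF *satisfies*

$$\|y_k-y^*\|\le C\gamma_k^{-3/8}\quad\text{for all }k,$$

*and it computes $y_k$ with at most $C\log^2\gamma_k$ Newton steps in total. Here $C$ depends on the problem and on $\gamma_0$, but not on $k$. In particular, $O(\log^2(1/\epsilon))$ linear systems of the form (2.2) give the state in $H^2(\Omega)$ and the control in $L^2(\Omega)$ to accuracy $\epsilon$.*

*Proof.* Let $M=d_k/\ell_k=\ell_0^{-4/5}$, which is large and independent of $k$. By strong convexity, $y_k$ is within $\ell_k^3$ of the minimizer of $\Phi_k$.

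We prove (5.1) by induction. Assume that $k=0$, or that (5.1) holds at level $k$. Lemma 5.1 gives $\|y_k-y^*\|\lesssim\ell_k^{3/2}$ and

$$|w_k-w^*|\le CM^{-9/8}(d_k+t^+)^3,$$

with $C$ independent of $\gamma_0$ and $k$. For $k=0$ we have used $\ell_0^{3/2}=M^{-9/8}d_0^3$.

The threshold defining $B_{k+1}$ is $-d_k^3/M$. For $t<\ell_k$, (2.1) gives

$$w_k\ge-C(M^{-3}+M^{-9/8})d_k^3>-d_k^3/M .$$

For $t\ge d_k/2$, it gives $w_k\le-\frac c2t^3<-d_k^3/M$. This proves the inclusions for $B_{k+1}$. Those for $K_{k+1}$ follow: a point with $t<-d_{k+1}$ has distance greater than $d_{k+1}$ from $\partial B_{k+1}$, whereas the outward normal from a point with $t\ge0$ leaves $B_{k+1}$ within that distance.

It remains to count the steps. Let

$$P_-(v)=\|v\|^2+\gamma_k|v|_{L^2(K_k)}^2,\qquad P_+(v)=\|v\|^2+\gamma_k|v|_{L^2(B_k)}^2 .$$

For $k\ge1$, Taylor's formula on normal lines, based on the interval $(-2d_k,-d_k)$, gives

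$$|v|_{L^2(B_k)}^2\lesssim|v|_{L^2(K_k)}^2+d_k^4\|v\|^2 .$$

Hence $P_+\le\kappa P_-$ with $\kappa=CM^4$. For $k=0$ this holds with $\kappa=1+\gamma_0$. In either case $\kappa$ is independent of $k$.

The remainder $\Phi_k(y+v)-\Phi_k(y)-\langle\Phi_k'(y),v\rangle$ lies between $\frac12P_-(v)$ and $\frac12P_+(v)$. The quadratic form $H$ of each Newton system satisfies $P_-\le H\le P_+$. If $v$ is the Newton direction, the step length $1/\kappa$ therefore decreases $\Phi_k$ by at least $H(v)/(2\kappa)$. Moreover,

$$H(v)\ge\frac2\kappa\big(\Phi_k(y)-\min\Phi_k\big).$$

Each step with exact line search thus multiplies $\Phi_k-\min\Phi_k$ by at most $1-\kappa^{-2}$.

This difference is initially $O(\gamma_k)$, and $\|\Phi_k'(y)\|_*^2\le2(1+\gamma_k)(\Phi_k(y)-\min\Phi_k)$. So level $k$ ends after $O(\log\gamma_k)$ steps. Evaluating the stopping test adds one solve with $S=\emptyset$ per step. Summing over the $O(\log\gamma_k)$ levels completes the proof. □
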